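\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,natbib}
\usepackage[T1]{fontenc}

\newcommand{\Ex}{\mathbf E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bA}{\mathbb A}
\newcommand{\mE}{\mathcal E}
\newcommand{\sign}{{\rm sign}}
\newcommand{\op}{{\rm op}}
\newcommand{\hT}{\hat\Theta}
\newcommand{\Ts}{\Theta^*}
\newcommand{\hw}{\hat w}
\newcommand{\eps}{\varepsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Oracle inequalities for ranking and $U$-processes:\\ degree replaces sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study least squares ranking with rules that are bilinear in $m$ features of the two compared objects. Such a rule is a graph on the features with a coefficient on each edge. Known oracle inequalities for the Lasso charge $\log m/n$ for every edge. We prove that a convex weighted Lasso pays only for the maximal degree $\Delta$ of the graph, however many edges there are. For sub-Gaussian features its remainder is $\Delta\log m/n$, which is minimax optimal. For bounded features the same bound holds up to logarithms. For $U$-processes with arbitrary bounded labels and features built from independent components, the minimax rate with $s$ nonzero coefficients is $\Delta/n+s/n^2$ up to logarithms. Thus nearly $n^2$ coefficients can be estimated from $n$ objects. No procedure based on independent pairs attains these rates.
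\end{abstract}

\section{Introduction}
\label{intro}

In high-dimensional regression each nonzero coefficient costs $\log m/n$, where $m$ is the number of predictors and $n$ is the sample size. The Lasso \citep{tib} pays this price without knowing which coefficients matter \citep{bvdg}. In ranking, a sample of $n$ objects yields about $n^2$ comparisons, but they are strongly dependent. We ask how much larger a model they allow one to estimate.

Let $Z=(X,Y)$ and $Z'=(X',Y')$ be independent and identically distributed objects with predictors $X,X'$. The pair has a label $W=h(Z,Z')$, where $|h|\le1$ and $h(z',z)=-h(z,z')$. In the \emph{ranking problem} $Y$ is real and $W=\sign(Y-Y')$. A rule $f$ predicts that the first object is better when $f(X,X')>0$. Its risk is
$$Q(f)=\Ex\,[W-f(X,X')]^2 .$$
The risk is minimized by $\rho(X,X')=\Ex(W\mid X,X')$, whose sign is the Bayes ranking rule. Given independent copies $Z_1,\dots,Z_n$ of $Z$, we write
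$$U_nF=\frac1{n(n-1)}\sum_{i\ne i'}F(Z_i,Z_{i'}),\qquad Q_n(f)=U_n(h-f)^2,\qquad \|f\|_n^2=U_nf^2 .$$

Let $g=(g_1,\dots,g_m)^T$ be a dictionary of features of a single object, and let $\bA$ be the space of antisymmetric $m\times m$ matrices. We use the rules
\begin{equation}
\label{rules}
f_\Theta(x,x')=g(x)^T\Theta g(x')=\sum_{j<k}\Theta_{jk}\,[g_j(x)g_k(x')-g_k(x)g_j(x')],\qquad\Theta\in\bA .
\end{equation}
Products of this form are a standard model for preferences that need not be transitive \citep{pahikkala}. The support of $\Theta$ is a graph on the features. Let $s(\Theta)$ be the number of nonzero entries. The \emph{degree} $\Delta(\Theta)$ is the largest number of nonzero entries in a row, with $\Delta(0)=1$. If $g_1\equiv1$, linear ranking rules correspond to stars centred at the first feature, and then $s=2\Delta$. In general $s$ can be as large as $m\Delta$.

\citet{rejchel} proved an oracle inequality for $U$-processes with the Lasso penalty, for general base functions and convex Lipschitz losses. Under a quadratic margin condition its remainder is of order $s\log m/n$. The proof compares the $U$-process with the average over $\lfloor n/2\rfloor$ disjoint pairs, so it draws no benefit from the other comparisons. The concluding section of that paper considers using Hoeffding's decomposition instead, and expects the effect on rates to be negligible. The later analysis of the Lasso for exchangeable arrays by \citet{cks} also assumes $s\ll n$.

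Gains from using all pairs are known in other settings. \citet{clv} obtained fast rates from the conditional variance. \citet{gnp} showed that rates in nonparametric dyadic regression depend on the dimension of one object rather than two. \citet{livni} controlled uniform convergence by freezing one argument of the kernel, and \citet{glz} found a rate with terms of orders $1/n$ and $1/n^2$ for block models. The gain below cannot be read off from the sparsity of the frozen rules: if the support of $\Theta$ is a perfect matching, then $f_\Theta(\cdot,x')$ typically has $m$ nonzero coefficients. Matrices of small degree were studied by \citet{dasarathy}, who recovered them from noiseless two-sided sketches with designed binary matrices.

Our main result (Theorem \ref{main}) says that in ranking $s(\Theta)$ can be replaced by $\Delta(\Theta)$ in the oracle inequality. A rule in which every feature interacts with $\Delta$ others is therefore no harder to estimate than a linear rule with $\Delta$ relevant predictors. The estimator solves a convex problem and does not know $\Delta$. No model is assumed for $Y$ given $X$. For general labels a second term, of order $s/n^2$ up to logarithms, appears (Theorem \ref{general}). Theorem \ref{lower} shows that both terms are necessary and that disjoint pairs do not suffice.

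Section \ref{results} states the results. Section \ref{discussion} explains what replaces the compatibility condition and what is special about ranking. Section \ref{conclusions} concludes. The remaining proofs are in the Appendices.

\section{Assumptions and main results}
\label{results}

Put $a=g(X)$, $a'=g(X')$, $a_i=g(X_i)$ and
$$L=\log\max(m,n),\qquad \lambda=\sqrt{L/n}.$$
The $j$-th coordinates of $a$ and $a_i$ are denoted by $a^j$ and $a_i^j$. Throughout, $m\ge2$ and $n\ge\max(8,L^5)$. We fix a number $\kappa\ge1$.

\medskip
{\bf Assumption 1.} The eigenvalues of $\Sigma=\Ex\,aa^T$ lie in $[1/\kappa,\kappa]$.

\medskip
The matrix $\Sigma$ is unknown, and neither it nor its inverse has to be sparse. The best rule of the form \eqref{rules} is given by
$$\Theta^0=\Sigma^{-1}M\Sigma^{-1},\qquad M=\Ex\,Waa'^T .$$
Each upper bound uses one of the next three conditions. By $\|\cdot\|_{\psi_2}$ we denote the sub-Gaussian norm.

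\medskip
{\bf Assumption 2.} $\|u^Ta\|_{\psi_2}\le\kappa|u|_2$ for every $u\in\R^m$.

\medskip
{\bf Assumption 3.} $\sup_x|g_j(x)|\le\kappa$ for every $j$.

\medskip
{\bf Assumption 4.} $a=\bar a+\Gamma\zeta$, where the vector $\bar a$ and the matrix $\Gamma$ are deterministic. The coordinates of $\zeta$ are independent, with mean zero, variance one and $\psi_2$-norm at most $\kappa$.

\medskip
Assumption 4 implies Assumption 2 with another constant. It covers Gaussian predictors with an intercept. Under Assumption 2 or 4 we put $f^0=f_{\Theta^0}$, and under Assumption 3 we put $f^0=\rho$. The excess risk is
$$\mE(\Theta)=Q(f_\Theta)-Q(f^0)=\Ex(f_\Theta-f^0)^2 .$$
In all cases, with $\|\cdot\|_F$ the Frobenius norm,
\begin{equation}
\label{equiv}
\|\Theta-\Theta^0\|_F^2\le\kappa^2\mE(\Theta),\qquad
\mE(\Theta')\le2\mE(\Theta)+2\kappa^2\|\Theta'-\Theta\|_F^2 .
\end{equation}

For a matrix with rows $\Theta_j$ we need three further norms:
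$$|\Theta|_1=\sum_j|\Theta_j|_1,\qquad G(\Theta)=\sum_j|\Theta_j|_2,\qquad N(\Theta)=\Big(\sum_j|\Theta_j|_1^2\Big)^{1/2}.$$
The last two come from the group Lasso \citep{yuan} and the exclusive Lasso \citep{zhou}. Minkowski's inequality gives $N\le G$ on $\bA$. Our estimators have the form
\begin{equation}
\label{est}
\hT\in\arg\min_{\Theta\in\bA}\Big\{Q_n(f_\Theta)+\sum_{j,k}\hw_{jk}|\Theta_{jk}|+B\mu\,\Omega(\Theta)^2\Big\},
\end{equation}
where $B\ge1$ is a constant and $\Omega$ is $G$ or $N$. This is a second-order cone program of polynomial size.

In the ranking problem we take $\Omega=G$ and weights of Kolmogorov--Smirnov type:
\begin{equation}
\label{wrank}
\hw_{jk}=B\big[\lambda(\hat\beta_j+\hat\beta_k)+\mu\big],\qquad
\hat\beta_k=\sup_{y}\Big|\frac1n\sum_{i=1}^n\sign(y-Y_i)\,a_i^k\Big| .
\end{equation}

\begin{theorem}
\label{main}
Consider the ranking problem under Assumption 1. Suppose that either
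\begin{itemize}
\item[(a)] Assumption 2 holds, $\mu=L/n$ and $K=1$, or
\item[(b)] Assumption 3 holds, $\mu=L^3/n$ and $K=L$.
\end{itemize}
For every $B\ge B_0(\kappa)$ there are $c,C>0$, depending only on $\kappa$ and $B$, with the following property. If
$$\eps^*=\min_{\Theta\in\bA}\big\{\mE(\Theta)+K^2\mu\,\Delta(\Theta)\big\}\le c,$$
then the estimator \eqref{est} with $\Omega=G$ and weights \eqref{wrank} satisfies $\mE(\hT)\le C\eps^*$ with probability at least $1-m^{-2}$.
\end{theorem}

For $m\ge n$, case (a) gives in particular
$$\|\hT-\Theta^0\|_F^2\le C'\,\frac{\Delta(\Theta^0)\log m}{n}$$
whenever the right-hand side is small. The left-hand side is the total error over all rows, while the right-hand side is the usual price of one sparse row. There is no restriction on $s(\Theta^0)$.

Exact zeros are not needed either. Keep the entries of $\Theta^0$ that are among the $\Delta$ largest in absolute value both in their row and in their column, breaking ties symmetrically. The squared Frobenius error is at most $2N(\Theta^0)^2/\Delta$. So in case (a) the number $\eps^*$ is at most of order $\lambda N(\Theta^0)+\lambda^2$, whereas the usual slow rate is $\lambda|\Theta^0|_1$.

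For general labels let $W_{ii'}=h(Z_i,Z_{i'})$. We take $\Omega=N$, $\mu=L^4/n$ and
\begin{equation}
\label{wgen}
\hw_{jk}=B\lambda\big(\hat v_{jk}+\hat v_{kj}+\lambda\sqrt L\big),\qquad
\hat v_{jk}^2=\frac1n\sum_i\big[1+(a_i^j)^2\big]\Big(\frac1{n-1}\sum_{i'\ne i}W_{ii'}a_{i'}^k\Big)^2 .
\end{equation}
This estimator uses only the predictors and the labels, so $h$ may be unknown and $Y$ may be latent.

\begin{theorem}
\label{general}
Let Assumptions 1 and 4 hold. For every $B\ge B_0(\kappa)$ there are $c,C>0$, depending only on $\kappa$ and $B$, with the following property. If
$$\eps^*=\min_{\Theta\in\bA}\Big\{\mE(\Theta)+\frac{[\Delta(\Theta)+L]\,L}{n}+\frac{s(\Theta)L^3}{n^2}\Big\}\le\frac c{L^6},$$
then the estimator \eqref{est} with $\Omega=N$, $\mu=L^4/n$ and weights \eqref{wgen} satisfies $\mE(\hT)\le C\eps^*$ with probability at least $1-m^{-2}$.
\end{theorem}

Scaling the penalty by the noise level of each coordinate is a familiar device; see \citet{bcch}. Here the squared first-order noise levels, summed over any graph, are controlled by its degree.

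The lower bounds use one design, which satisfies Assumptions 1, 2 and 4 with an absolute $\kappa$.

\begin{theorem}
\label{lower}
Let $X\sim N(0,I_{m-1})$ and $g(x)=(1,x^T)^T$. There is an absolute constant $c>0$ such that, in each setting below, every estimator has excess risk at least $c\min(1,\delta)$ with probability at least $1/3$ in some model from that setting.
\begin{itemize}
\item[(i)] Ranking with $\Delta(\Theta^0)\le\Delta$ and $s(\Theta^0)\le2\Delta$, where $1\le\Delta\le cm$. The whole sample is observed, and $\delta=\Delta\log(m/\Delta)/n$.
\item[(ii)] General labels with unknown $h$, $\Delta(\Theta^0)=1$ and $s(\Theta^0)\le s$, where $2\le s\le cm$. All $X_i$ and $W_{ii'}$ are observed, and $\delta=s\log(m/s)/n^2$.
\item[(iii)] Ranking with $\Delta(\Theta^0)=1$, where $m\ge n\ge1/c$. Only the $X_i$ and the labels of $\lfloor n/2\rfloor$ fixed disjoint pairs are observed, and $\delta=(\log m/n)^{3/4}$.
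\end{itemize}
\end{theorem}

By (i), Theorem \ref{main}(a) is optimal up to a constant when $m\ge n$ and $\Delta\le m^{1-\gamma}$ for a fixed $\gamma>0$. By (i) and (ii), Theorem \ref{general} is optimal up to logarithms when $2\Delta\le s\le cm$. In setting (iii), using all pairs would give the rate $\log m/n$. So Theorem \ref{main} cannot be obtained by an argument that applies equally to disjoint pairs.

\section{Discussion on assumptions}
\label{discussion}

From now on $\lesssim$ hides constants depending only on $\kappa$ and, where the weights or $\hT$ are involved, on $B$. A statement holds \emph{with high probability} if for every fixed $k$ it holds with probability at least $1-e^{-kL}$, with constants that may depend on $k$. This property survives a union bound over $m^2n$ events. A large absolute $k$ gives the confidence level in the theorems.

\subsection{On the compatibility condition}

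Sparse eigenvalues are of no use when $s$ is much larger than $n$. If $m>n+1$, some $u\ne0$ with at most $n+1$ nonzero coordinates is orthogonal to all $a_i$. For $k$ outside its support, the matrix $D=ue_k^T-e_ku^T$ has at most $2n+2$ nonzero entries and $\|f_D\|_n=0$. We use the following two-sided analogue of the inequality of \citet{rwy}, proved in Appendix \ref{stoch}. The last term in \eqref{est} is there to control its middle term.

\begin{lemma}
\label{compat}
In each of the settings of Theorems \ref{main} and \ref{general}, if $\mu$ is smaller than a suitable constant, then with high probability
$$\|D\|_F^2\lesssim\|f_D\|_n^2+\mu\,\Omega(D)^2+\mu^2|D|_1^2\qquad\text{for all }D\in\bA .$$
\end{lemma}

\subsection{On ranking labels}

We now explain why $s$ is absent from Theorem \ref{main}. Let
$$b(z)=\Ex\,h(z,Z')a'$$
have coordinates $b_k$. For any labels, Assumption 1 and the Cauchy--Schwarz inequality give
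\begin{equation}
\label{bessel}
|b(z)|_2^2\le\kappa .
\end{equation}
In ranking $b$ depends only on $y$, and we put $\beta_k=\sup_y|b_k(y)|$. Let $\|\cdot\|_*$ be the nuclear norm. The proof of the next lemma uses the dyadic decomposition known from the Rademacher--Menshov theorem.

\begin{lemma}
\label{struct}
In the setting of Theorem \ref{main} we have $|\beta|_2\lesssim K$ and $\|\Theta^0\|_*\lesssim K$.
\end{lemma}

\begin{proof}
Let $F$ be the distribution function of $Y$. Given $Z$, draw $V$ uniformly from $[F(Y-),F(Y)]$. Then $V$ is uniform on $[0,1]$. For a dyadic interval $I$ put
$$m_I=\Ex\,a\mathbb I(V\in I),\qquad \gamma_t^2=\sum_{|I|=2^{-t}}|m_I|_2^2,\quad t\ge0 .$$
In case (a), H\"older's inequality gives $|m_I|_2\lesssim|I|^{3/4}$, so $\gamma_t^2\lesssim2^{-t/2}$. In case (b), $|m_I|_2^2\le\min(\kappa|I|,\kappa^2m|I|^2)$, so $\gamma_t^2\lesssim\min(1,m2^{-t})$. In both cases $\sum_t(\gamma_t+\gamma_t^2)\lesssim K$.

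Up to null sets, $\{Y<y\}=\{V<F(y-)\}$ and $\{Y>y\}=\{V>F(y)\}$. An initial or final segment of $[0,1]$ is, up to a null set, a disjoint union of dyadic intervals with at most one of each length. Hence $\beta_k\le2\sum_t(\sum_{|I|=2^{-t}}m_{I,k}^2)^{1/2}$, and so $|\beta|_2\le2\sum_t\gamma_t$.

Ties are broken symmetrically, so $M=\Ex\,\sign(V-V')aa'^T$. Decompose according to the smallest dyadic interval $I$ containing $V$ and $V'$. If $I_-,I_+$ are its left and right halves, then
$$M=\sum_I\big(m_{I_+}m_{I_-}^T-m_{I_-}m_{I_+}^T\big).$$
Therefore $\|\Theta^0\|_*\le\kappa^2\|M\|_*\le\kappa^2\sum_t\gamma_t^2$.
\end{proof}

A matrix of small degree that is close to one of small nuclear norm is concentrated on few features. This lets us trim the oracle.

\begin{lemma}
\label{trim}
In the setting of Theorem \ref{main}, let $\mu\le1$, let $\Theta\in\bA$ have degree $\Delta$, and put $\eps=\mE(\Theta)+K^2\mu\Delta$. There is $\Ts\in\bA$ such that
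$$\Delta(\Ts)\le\Delta,\qquad s(\Ts)\le2\Delta/\mu,\qquad \mE(\Ts)+\mu G(\Ts)^2\lesssim\eps .$$
\end{lemma}

\begin{proof}
Let $\eta=\|\Theta-\Theta^0\|_F$. Suppose that a matrix $P$ is supported in the support of $\Theta$ and has rows of Euclidean norm at most $t$. Then
$$|Pu|_2^2\le t^2\sum_j\sum_{k:\Theta_{jk}\ne0}u_k^2\le t^2\Delta|u|_2^2 .$$
By Lemma \ref{struct} and the duality of the operator and nuclear norms,
\begin{equation}
\label{dual}
\langle P,\Theta\rangle\lesssim Kt\sqrt\Delta+\eta\|P\|_F .
\end{equation}
Let $r=\lceil1/\mu\rceil$, and let $J$ index the $\min(r,m)$ rows of $\Theta$ with the largest Euclidean norms. Define $\Ts$ as the restriction of $\Theta$ to $J\times J$. The first two claims are immediate.

Apply \eqref{dual} with $P_j=\Theta_j/|\Theta_j|_2$ for nonzero rows with $j\in J$, and $P_j=0$ otherwise. We get
$$G(\Ts)\le\sum_{j\in J}|\Theta_j|_2\lesssim K\sqrt\Delta+\eta\sqrt r .$$
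Consequently the other rows have norms $\lesssim K\sqrt\Delta/r+\eta/\sqrt r$. Let $R$ be $\Theta$ with the rows in $J$ set to zero. Then \eqref{dual} gives
$$\|R\|_F^2=\langle R,\Theta\rangle\lesssim K^2\Delta/r+\eta K\sqrt{\Delta/r}+\eta\|R\|_F ,$$
so $\|R\|_F^2\lesssim K^2\mu\Delta+\eta^2$. By antisymmetry $\|\Theta-\Ts\|_F^2\le2\|R\|_F^2$. Now use \eqref{equiv}.
\end{proof}

\section{Conclusions}
\label{conclusions}

For the rules \eqref{rules}, the two parts of Hoeffding's decomposition have different prices. The linear part costs $\Delta/n$ and the degenerate part costs $s/n^2$, up to logarithms. In ranking the oracle can be trimmed until the second price is no larger than the first, so the degree alone determines the minimax rate.

The results concern the squared loss and product dictionaries with well-conditioned $\Sigma$. They do not contain the theorem of \citet{rejchel}, which allows other losses and arbitrary base functions. We do not know whether the degree also governs the hinge and logistic losses. The logarithmic factors in Theorems \ref{main}(b) and \ref{general} are not claimed to be sharp.

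\appendix

\section{Stochastic arguments}
\label{stoch}

We use Bernstein's inequality, net arguments and Dudley's bound as in \citet{vershynin}. Let $n_1=\lfloor n/2\rfloor$, and let $\|\cdot\|_p$ be the $\mathbb L^p$-norm of a random variable.

\subsection{The noise}

\begin{lemma}
\label{mom}
Suppose that $\|F(Z,Z')\|_p\le\sigma p^2$ for all $p\ge2$. Then $U_nF^2\lesssim\sigma^2$ with high probability. If moreover $\Ex(F\mid Z)=\Ex(F\mid Z')=0$, then $|U_nF|\lesssim\sigma\lambda^2$ with high probability.
\end{lemma}

\begin{proof}
For centred i.i.d.\ variables and $q\ge2$, Rosenthal's inequality \citep[Theorem 4.1]{pinelis} gives
$$\Big\|\frac1{n_1}\sum_{i\le n_1}\xi_i\Big\|_q\lesssim\sqrt{q/n_1}\,\|\xi_1\|_2+q\,n_1^{1/q-1}\|\xi_1\|_q .$$
A $U$-statistic is an average of means over $n_1$ disjoint pairs. With $q=L$ we obtain $\|U_nF^2\|_L\lesssim\sigma^2(1+L^5/n)\lesssim\sigma^2$.

For the second claim we may symmetrize $F$. Let $\epsilon_i$ be independent signs. Randomization and hypercontractivity \citep[Theorems 3.5.3 and 3.2.2]{pg} give
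$$\Big\|\sum_{i\ne i'}F(Z_i,Z_{i'})\Big\|_L\lesssim\Big\|\sum_{i\ne i'}\epsilon_i\epsilon_{i'}F(Z_i,Z_{i'})\Big\|_L\lesssim Ln\,\|(U_nF^2)^{1/2}\|_L\lesssim Ln\sigma .$$
Markov's inequality finishes the proof.
\end{proof}

Under Assumption 2, conditioning on $a'$ and using Minkowski's inequality gives, for $p\ge2$,
\begin{equation}
\label{hyper}
\|f_D\|_p\lesssim\sqrt p\,\Big(\sum_j\|D_j^Ta'\|_p^2\Big)^{1/2}\lesssim p\|D\|_F .
\end{equation}
Also $\|\Theta^0\|_F\le\kappa$. Thus $\|f^0\|_p\lesssim p$ in all our settings. Define the noise matrix
$$\Xi=U_n\big[(h-f^0)\,aa'^T\big],$$
and put $v_{jk}^2=\Ex[1+(a^j)^2]b_k(Z)^2$ and $\nu=\lambda\sqrt L$.

\begin{lemma}
\label{noise}
For $B$ large enough, with high probability $|\Xi_{jk}|\le\hw_{jk}/4$ for all $j,k$. Moreover, $\hw_{jk}\lesssim\lambda(\beta_j+\beta_k)+\mu$ in the setting of Theorem \ref{main}, and $\hw_{jk}\lesssim\lambda(v_{jk}+v_{kj}+\nu)$ in the setting of Theorem \ref{general}.
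\end{lemma}

\begin{proof}
All bounds on random quantities below hold with high probability. Let $\bar b_k(x)=\Ex f^0(x,X')a'^k$. The kernel of $\Xi_{jk}$ has mean zero by the choice of $f^0$. Hoeffding's decomposition reads
$$\Xi_{jk}=T_{jk}-T_{kj}+U_nF_{jk},\qquad T_{jk}=\frac1n\sum_ia_i^j\,[b_k(Z_i)-\bar b_k(X_i)],$$
where $\Ex T_{jk}=0$, the kernel $F_{jk}$ is degenerate, and $\|F_{jk}\|_p\lesssim p^2$. By Lemma \ref{mom}, $|U_nF_{jk}|\lesssim\lambda^2$.

If $f^0=\rho$, then $\bar b_k=\Ex(b_k\mid X)$. If $f^0=f_{\Theta^0}$, then $\bar b_k=a^T\Sigma^{-1}\Ex(ab_k)$, and so
\begin{equation}
\label{proj}
\|\bar b_k\|_{\psi_2}\lesssim\|b_k\|_2 .
\end{equation}

\emph{Ranking.} In both cases the summands of $T_{jk}$ have sub-exponential norm $\lesssim\beta_k$. Hence $|T_{jk}|\lesssim\lambda\beta_k$. As $\lambda^2\le\mu$, it remains to show that $|\hat\beta_k-\beta_k|\lesssim\lambda$. Symmetrize the empirical process in \eqref{wrank} and order the sample by $Y$. The supremum over $y$ of the symmetrized sum is at most three times the largest absolute partial sum of the $\epsilon_ia_i^k$. The inequalities of Doob and Khintchine then give
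$$\|\hat\beta_k-\beta_k\|_L\lesssim\frac{\sqrt L}{n}\Big\|\Big(\sum_i(a_i^k)^2\Big)^{1/2}\Big\|_L\lesssim\lambda ,$$
and Markov's inequality applies.

\emph{General labels.} Let $\xi,\xi_1,\dots,\xi_n$ be i.i.d.\ with $\|\xi\|_{\psi_2}\lesssim1$. Truncation at a large multiple of $\sqrt L$ changes none of the $\xi_i$ with high probability. It changes the first two moments by at most $1/n$. So Bernstein's inequality gives
\begin{equation}
\label{trunc}
\Big|\frac1n\sum_i\xi_i-\Ex\xi\Big|\lesssim\lambda(\|\xi\|_2+\nu),\qquad
\Big|\frac1n\sum_i\xi_i^2-\Ex\xi^2\Big|\lesssim\nu(\|\xi\|_2+\nu).
\end{equation}
By \eqref{bessel}, the first bound applies to $\xi=a^jb_k$. By \eqref{proj}, the variable $a^j\bar b_k$ has sub-exponential norm $\lesssim v_{jk}$. Hence $|T_{jk}|\lesssim\lambda(v_{jk}+\nu)$.

Conditioning on $Z_i$ shows that the inner average in \eqref{wgen} is within $O(\lambda)$ of $b_k(Z_i)$, uniformly in $i$ and $k$. Since $n^{-1}\sum_i(a_i^j)^2\lesssim1$, replacing it by $b_k(Z_i)$ changes $\hat v_{jk}$ by $O(\lambda)$. The second bound in \eqref{trunc}, with $\xi=[1+(a^j)^2]^{1/2}b_k$, now shows that $\hat v_{jk}+\nu$ and $v_{jk}+\nu$ agree up to constant factors.
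\end{proof}

\subsection{The design}

Let $A$ have the rows $a_i^T/\sqrt{n_1}$ for $i\le n_1$, and let $A'$ have the rows $a_i^T/\sqrt{n_1}$ for $n_1<i\le2n_1$. Then $\|ADA'^T\|_F^2\lesssim\|f_D\|_n^2$. Put $d=\lfloor c_0/\mu\rfloor\ge1$, where $c_0$ is a small constant. If the coordinates of a vector $u$ are sorted by decreasing magnitude and cut into blocks $u^{(t)}$ of length $d$, then
\begin{equation}
\label{blocks}
\sum_t|u^{(t)}|_2\le|u|_2+|u|_1/\sqrt d .
\end{equation}

\begin{proof}[Proof of Lemma \ref{compat} for $\Omega=G$]
With high probability $|u^T(A^TA-\Sigma)u|\le1/(4\kappa)$ for all unit vectors with at most $2d$ nonzero coordinates. Under Assumption 2 this follows from Bernstein's inequality and a net of size $e^{O(dL)}$.

Under Assumption 3 it follows from \citet[Theorem 1.1]{bdjr}, applied with $k=2d$. That theorem concerns sets $\mathcal U\subset\{|u|_1\le\sqrt k\}$ and numbers $\delta$ below an absolute constant. If $n_1\ge C\kappa^2\delta^{-2}k\log(em)\log^2(k\kappa^2/\delta)$, it gives
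$$\sup_{u\in\mathcal U}|u^T(A^TA-\Sigma)u|\le C\delta\Big(1+\sup_{u\in\mathcal U}u^T\Sigma u\Big)$$
with probability at least $1-2\exp(-\delta^2n_1/(k\kappa^2))$.

By \eqref{blocks} we conclude that, for every $u$,
\begin{equation}
\label{one}
|u|_2^2\lesssim|Au|_2^2+\mu|u|_1^2,\qquad |Au|_2\lesssim|u|_2+\sqrt\mu\,|u|_1 .
\end{equation}
The same holds for $A'$. Apply the first inequality with $A'$ to the rows of $D$, and then with $A$ to the columns of $DA'^T$:
$$\|D\|_F^2\lesssim\|ADA'^T\|_F^2+\mu N(D)^2+\frac\mu{n_1}\sum_{n_1<i\le2n_1}|Da_i|_1^2 .$$
Minkowski's inequality and the second inequality in \eqref{one} give
\begin{equation}
\label{mink}
\Big(\frac1{n_1}\sum_{n_1<i\le2n_1}|Da_i|_1^2\Big)^{1/2}\le\sum_j|A'D_j|_2\lesssim G(D)+\sqrt\mu\,|D|_1 .
\end{equation}
Since $N(D)\le G(D)$, the proof is complete.
\end{proof}

For $\Omega=N$ we need \citet[Theorem 3.1]{kmr}. Let $\mathcal V$ be a set of matrices with Frobenius radius $r_F$ and operator radius $r_\op$. Let $\gamma$ be Talagrand's functional $\gamma_2(\mathcal V,\|\cdot\|_\op)$, which is at most a constant times Dudley's entropy integral. If $\xi$ has coordinates like those of $\zeta$ in Assumption 4, then
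\begin{equation}
\label{KMR}
\sup_{V\in\mathcal V}\big||V\xi|_2^2-\Ex|V\xi|_2^2\big|\le C(\gamma^2+\gamma r_F+r_Fr_\op)+t
\end{equation}
with probability at least $1-2\exp\big(-c\min\{t^2r_\op^{-2}(\gamma+r_F)^{-2},\,tr_\op^{-2}\}\big)$, where $c,C$ depend only on $\kappa$.

We bound the entropy by Maurey's sampling method. The sampling probabilities are adapted from work on matrix sparsification \citep{akl,bkks}.

\begin{proof}[Proof of Lemma \ref{compat} for $\Omega=N$]
Let
$$\mathcal D=\{D\in\R^{m\times m}:\ \|D\|_F\le1,\ N(D)\le\sqrt d,\ N(D^T)\le\sqrt d,\ |D|_1\le d\}.$$
Consider a matrix $R$ with $m$ columns $R^k$ and at most $\max(m,n)$ rows. Call it admissible if every submatrix with at most $d$ columns has operator norm at most $\sqrt{\kappa+1}$. Fix such an $R$, and put $\mathcal H=\{DR^T:D\in\mathcal D\}$. Applying \eqref{blocks} to the rows of $D$ shows that $\|H\|_F\lesssim1$ on $\mathcal H$.

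\emph{Step 1: entropy of $\mathcal H$ in the operator norm.} Fix $D\in\mathcal D$ and $u\in(0,1]$. Let $r_j$ and $c_k$ be the $l_1$-norms of the rows and columns of $D$. Form $\tilde D$ by independently replacing each nonzero entry by $D_{jk}/p_{jk}$ with probability
$$p_{jk}=\min\big\{1,\ L|D_{jk}|(r_j+c_k+1)/u^2\big\},$$
and by zero otherwise. The expected number of nonzero entries is at most $3dL/u^2$. The entries with $p_{jk}<1$ are bounded by $u^2/L$, so all entries are bounded by one. Their variances satisfy
$$\sigma_{jk}^2\le\frac{u^2|D_{jk}|}{L(r_j+c_k+1)} .$$
Hence the row and column sums of the variances are at most $u^2/L$, and their total is at most $du^2/L$.

The matrix $(\tilde D-D)R^T$ is a sum of independent centred terms $(\tilde D_{jk}-D_{jk})e_j(R^k)^T$, each of norm $\lesssim u^2/L$. Its two variance matrices are
$$\sum_{j,k}\sigma_{jk}^2|R^k|_2^2\,e_je_j^T\qquad\text{and}\qquad\sum_k\Big(\sum_j\sigma_{jk}^2\Big)R^k(R^k)^T .$$
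The first has norm $\lesssim u^2/L$. So has the second, by admissibility: its coefficient vector is $u^2/L$ times a convex combination of indicators of sets with at most $d$ elements. The matrix Bernstein inequality \citep[Theorem 6.1.1]{tropp} gives
$$\Ex\|(\tilde D-D)R^T\|_\op\lesssim\sqrt{L\cdot u^2/L}+L\cdot u^2/L\lesssim u .$$

By Markov's inequality, some realization has at most $12dL/u^2$ nonzero entries and error $O(u)$. Rounding its entries towards zero to multiples of $u/m^2$ adds an error $O(u)$. So for $1/m\le u\le1$ the metric entropy of $\mathcal H$ at scale $Cu$ is $\lesssim dL^2/u^2$. For $u<1/m$, rounding $D$ itself gives the bound $m^2\log(3m^2/u)$. Dudley's integral $\mathcal J$ of $\mathcal H$ therefore satisfies
$$\mathcal J\lesssim\sqrt d\,L^2\le\sqrt{c_0n} .$$

\emph{Step 2: one half of the sample.} Fix $\delta\in(0,1)$. We claim that for small $c_0$, with probability at least $1-4e^{-cn}$,
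\begin{equation}
\label{half}
\sup_{D\in\mathcal D}\Big|\,\|ADR^T\|_F^2-\|\Sigma^{1/2}DR^T\|_F^2\Big|\le\delta .
\end{equation}
Since $\Sigma=\bar a\bar a^T+\Gamma\Gamma^T$, both $|\bar a|_2$ and $\|\Gamma\|_\op$ are at most $\sqrt\kappa$. For $H\in\mathcal H$,
$$\|AH\|_F^2=|H^T\bar a|_2^2+\frac2{n_1}\sum_{i\le n_1}\langle\zeta_i,\Gamma^THH^T\bar a\rangle+\frac1{n_1}\sum_{i\le n_1}|H^T\Gamma\zeta_i|_2^2 .$$
The middle term is centred, and its increments have $\psi_2$-norm $\lesssim\|H-H'\|_\op/\sqrt n$. By Dudley's bound its supremum in absolute value is at most $C\mathcal J/\sqrt n+\delta/4$ with probability at least $1-2e^{-cn}$.

To the last term apply \eqref{KMR} with $V=n_1^{-1/2}I_{n_1}\otimes(H^T\Gamma)$ and $t=\delta/4$. Here $r_F\lesssim1$, $r_\op\lesssim n^{-1/2}\le\sqrt{c_0}$ and $\gamma\lesssim\mathcal J/\sqrt n\lesssim\sqrt{c_0}$. This proves \eqref{half}. The same statement holds for $A'$.

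\emph{Step 3: both halves.} Use \eqref{half} for $A'$ with $R=I$ and $D=ue_1^T$, where $u$ ranges over unit vectors with at most $d$ nonzero coordinates. It shows that $A'$ is admissible. Conditionally on $A'$, use \eqref{half} for $A$ with $R=A'$. Finally use it for $A'$ with $R=\Sigma^{1/2}$ and $D^T$ in place of $D$. For all $D\in\mathcal D$ we obtain
$$\|ADA'^T\|_F^2\ge\|\Sigma^{1/2}DA'^T\|_F^2-\delta\ge\|\Sigma^{1/2}D\Sigma^{1/2}\|_F^2-2\delta\ge\kappa^{-2}\|D\|_F^2-2\delta .$$
Take $\delta=1/(4\kappa^2)$. By homogeneity, every $D\in\bA$ satisfies
$$2\kappa^2\|ADA'^T\|_F^2\ge\|D\|_F^2-N(D)^2/d-|D|_1^2/d^2 . \eqno\qed$$
\renewcommand{\qedsymbol}{}
\end{proof}

The last stochastic fact concerns the empirical approximation error.

\begin{lemma}
\label{approx}
Fix $\Ts\in\bA$. Under Assumptions 1 and 2, $\|f_{\Ts}-f^0\|_n^2\lesssim\mE(\Ts)$ with high probability. In case (b) of Theorem \ref{main}, if $\mu\Delta(\Ts)$ is smaller than a suitable constant, then with high probability
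$$\|f_{\Ts}-f^0\|_n^2\lesssim\mE(\Ts)+\lambda^2[1+G(\Ts)^2].$$
\end{lemma}

\begin{proof}
The first claim follows from \eqref{equiv}, \eqref{hyper} and Lemma \ref{mom}.

For the second let $e=f_{\Ts}-\rho$ and $\bar e(x')=\Ex\,e(X,x')^2$. By Bernstein's inequality, a mean of $n-1$ or $n$ i.i.d.\ variables with values in $[0,t]$ is with high probability at most twice its expectation plus $O(t\lambda^2)$. Conditioning on $X_{i'}$ gives
$$\frac1{n-1}\sum_{i\ne i'}e(X_i,X_{i'})^2\lesssim\bar e(X_{i'})+\lambda^2\big(1+|\Ts a_{i'}|_1^2\big).$$
Now average over $i'$. We have $\bar e\lesssim1+N(\Ts)^2\le1+G(\Ts)^2$, so Bernstein's inequality bounds the mean of $\bar e(X_{i'})$ as required. The inequality \eqref{mink} holds for the whole sample as well, and $|\Ts|_1\le\sqrt{\Delta(\Ts)}\,G(\Ts)$. Hence the mean of $|\Ts a_{i'}|_1^2$ is $\lesssim G(\Ts)^2$.
\end{proof}

\section{Deterministic arguments}
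\label{determ}

Fix a deterministic $\Ts\in\bA$ with support $S$. We work on the intersection of the events from Lemmas \ref{compat}, \ref{noise} and \ref{approx}. For the choices of $\Ts$ below, their smallness conditions follow from the assumed bounds on $\eps^*$. Put
$$D=\hT-\Ts,\qquad x=\|D\|_F,\qquad |D|_{\hw}=\sum_{j,k}\hw_{jk}|D_{jk}|,$$
and let $D_S$ be the restriction of $D$ to $S$. Expanding the squares gives
$$Q_n(f_{\hT})-Q_n(f_{\Ts})=\|f_{\hT}-f^0\|_n^2-\|f_{\Ts}-f^0\|_n^2-2\langle\Xi,D\rangle .$$
We have $2\langle\Xi,D\rangle\le|D|_{\hw}/2$ and $|\Ts|_{\hw}-|\hT|_{\hw}\le2|D_S|_{\hw}-|D|_{\hw}$. So the definition of $\hT$ and the Cauchy--Schwarz inequality yield
\begin{multline}
\label{basic}
\|f_{\hT}-f^0\|_n^2+\tfrac12|D|_{\hw}+B\mu\big[\Omega(\hT)^2-\Omega(\Ts)^2\big]\\
\le\|f_{\Ts}-f^0\|_n^2+2x\Big(\sum_S\hw_{jk}^2\Big)^{1/2}.
\end{multline}
Below we write $\eps=\eps^*$.

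\begin{proof}[Proof of Theorem \ref{main}]
Let $\Theta$ attain the minimum defining $\eps$, and let $\Delta$ be its degree. Take $\Ts$ from Lemma \ref{trim}. By Lemma \ref{approx}, $\|f_{\Ts}-f^0\|_n^2\lesssim\eps$. By Lemmas \ref{struct}, \ref{trim} and \ref{noise},
$$\sum_S\hw_{jk}^2\lesssim\lambda^2\Delta|\beta|_2^2+\mu^2|S|\lesssim K^2\mu\Delta\le\eps .$$
Moreover, $G(\hT)^2\ge G(D)^2/2-G(\Ts)^2$ and $\mu G(\Ts)^2\lesssim\eps$. Since $\hw_{jk}\ge\mu$, the inequality \eqref{basic} implies
$$\|f_D\|_n^2+\mu|D|_1+\mu G(D)^2\lesssim\eps+\sqrt\eps\,x .$$
Lemma \ref{compat} gives $x^2\lesssim\eps+\sqrt\eps\,x+\eps(\eps+x^2)$. If $\eps\le c$ with $c$ small, then $x^2\lesssim\eps$. The theorem follows from \eqref{equiv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Let $\Ts$ attain the minimum defining $\eps$, and let $\Delta$ be its degree. Then $\|\Ts\|_F\lesssim1$ by \eqref{equiv}, and $\|f_{\Ts}-f^0\|_n^2\lesssim\eps$ by Lemma \ref{approx}. From \eqref{bessel},
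$$\sum_Sv_{jk}^2=\Ex\sum_kb_k(Z)^2\sum_{j:(j,k)\in S}[1+(a^j)^2]\le\kappa\,\Ex\max_k\sum_{j:(j,k)\in S}[1+(a^j)^2]\lesssim\Delta+L .$$
For the last step, a net argument shows that the sum of squares of any $\Delta$ fixed coordinates of $a$ exceeds $C(\Delta+t)$ with probability at most $e^{-t}$. Lemma \ref{noise} now gives
$$\sum_S\hw_{jk}^2\lesssim\lambda^2(\Delta+L)+|S|L^3/n^2\le\eps .$$

By the triangle inequality, $N(\hT_S)^2\ge N(\Ts)^2-2N(\Ts)N(D_S)$. Also $N(P)\le\sqrt\Delta\|P\|_F$ for every $P$ supported on $S$. Therefore
$$N(\hT)^2\ge N(\hT_S)^2+N(D_{S^c})^2\ge N(\Ts)^2+N(D_{S^c})^2-2\Delta\|\Ts\|_F\,x .$$
The assumption on $\eps$ gives $\mu\Delta\le L^3\eps\le\sqrt{c\eps}$. Thus \eqref{basic} implies
$$\|f_D\|_n^2+|D|_{\hw}+\mu N(D_{S^c})^2\lesssim\eps+\sqrt\eps\,x .$$
We have $N(D)^2\le2N(D_{S^c})^2+2\Delta x^2$. Since $\hw_{jk}\ge L^{3/2}/n$, we also have $\mu^2|D|_1^2\le L^5|D|_{\hw}^2$. Lemma \ref{compat} yields
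$$x^2\lesssim\eps+\sqrt\eps\,x+\mu\Delta x^2+L^5\eps(\eps+x^2).$$
For small $c$ this gives $x^2\lesssim\eps$, and \eqref{equiv} finishes the proof.
\end{proof}

\section{Lower bounds}

\begin{proof}[Proof of Theorem \ref{lower}]
Here $\Sigma=I$, so $\Theta^0=M$ and $\mE(\Theta)=\|\Theta-M\|_F^2$. We give the constant feature the index $0$, and write $X^j$ for the coordinates of $X$.

For $1\le r\le p/8$ there is a family $\mathcal T$ of $r$-element subsets of $\{1,\dots,p\}$ whose pairwise symmetric differences have size at least $r/2$ and for which $\log|\mathcal T|\ge(r/8)\log(1+p/(2r))$ \citep[Lemma 4.14]{rigollet}. In each case below $p/r$ is large, so $|\mathcal T|\ge16$.

We construct models indexed by $T\in\mathcal T$. Each element of $T$ contributes its own pair of entries $\pm\theta$ to $M$, and all other entries vanish. Suppose that the laws of the observations have Kullback--Leibler divergence at most $\frac14\log|\mathcal T|$ from one fixed law. Then by Fano's inequality every estimator has excess risk at least $r\theta^2/4$ with probability at least $1/2$ for some $T$. Below $c_1$ is a small absolute constant.

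\emph{(i)} Let $p=m-1$, $r=\Delta$ and $Y=t\sum_{j\in T}X^j+\xi$, where $\xi$ is standard normal and independent of $X$. The entries $M_{jk}$ with $j,k\ge1$ vanish, because the model is invariant under a change of all signs. Gaussian regression gives
$$M_{j0}=\frac{t\,\mathbb I(j\in T)}{\sqrt{\pi(1+rt^2)}} .$$
The divergence from the model with $t=0$ is $nrt^2/2$. Take $t^2=c_1\min\{1/r,\log(m/r)/n\}$.

\medskip
In the other two cases let $p=\lfloor(m-1)/2\rfloor$ and
$$x^TJ_Tx'=\sum_{k\in T}\big(x^{2k-1}x'^{2k}-x^{2k}x'^{2k-1}\big).$$
A random sign with mean $\rho$ has divergence at most $\rho^2$ from a fair sign. We compare with the law under which the observed labels are independent fair signs.

\emph{(ii)} Let $r=\lfloor s/2\rfloor$ and $\rho_T(x,x')=\sin(tx^TJ_Tx')$. Suppose first that, given the predictors, the labels $W_{ii'}$ with $i<i'$ are independent signs with means $\rho_T(X_i,X_{i'})$. The divergence is at most $n^2rt^2$.

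The row and column of $M$ with index $0$ vanish by symmetry. Since $\Ex\,X\sin(u^TX)=u\,e^{-|u|_2^2/2}$, the remaining block is
$$tJ_T\,\Ex\,X'X'^Te^{-t^2|J_TX'|_2^2/2}=t(1+t^2)^{-r-1}J_T .$$
Take $t^2=c_1\min\{1/r,\log(m/r)/n^2\}$. Then $\theta\ge e^{-2}t$, which gives the claimed bound.

It remains to write these labels as $h(Z_i,Z_{i'})$. Let $Y=(\iota,u_1,\dots,u_H)$ be independent of $X$ and have independent components. Take $\iota$ uniform on $\{1,\dots,H\}$ and each $u_k$ uniform on $\R/2\mathbb Z$. Let $V(y,y')$ be the representative of $u_{\iota'}-u'_\iota$ in $(-1,1)$, and put $V=0$ in the null case where there is none. Define $h=\sign(\rho_T-V)$.

This function is antisymmetric and $\Ex(h\mid X,X')=\rho_T$, so $M$ is unchanged. If $\iota_1,\dots,\iota_n$ are distinct, the variables $V(Y_i,Y_{i'})$ with $i<i'$ are independent and uniform. For $H\ge6n^2$ this fails with probability at most $1/6$. So the lower bound holds with probability at least $1/3$.

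\emph{(iii)} Let $\phi_2,\phi_3$ be the shifted Legendre polynomials of degrees two and three on $[0,1]$. They are bounded by one and orthogonal to affine functions, and
$$\int_0^1\!\!\int_0^1\sign(v-v')\,\phi_2(v)\phi_3(v')\,dv\,dv'=-\frac1{35}.$$
Let $\sigma(x)$ be the vector of signs of the coordinates of $x$. Draw $k$ uniformly from $T$, independently of $X$. Then draw $V\in[0,1]$ with density
$$1+\tfrac12\big[\sigma(X)^{2k-1}\phi_2+\sigma(X)^{2k}\phi_3\big],$$
where superscripts again denote coordinates, and put $Y=k+V$. The contributions to $\rho$ from $k\ne k'$ cancel. Those from $k=k'$ give
$$\rho_T(x,x')=-\frac{\sigma(x)^TJ_T\,\sigma(x')}{140\,r^2}.$$
Thus $M$ has degree one and $\theta=1/(70\pi r^2)$. For $\lfloor n/2\rfloor$ disjoint pairs the divergence is at most $n\,\Ex\rho_T^2\le n/r^3$. Take $r=\lceil c_1^{-1}(n/\log m)^{1/4}\rceil$. Since $m\ge n$ and $n$ is large, $\log|\mathcal T|$ is at least a constant times $r\log m$, so Fano's condition holds. Finally, $r\theta^2$ is of order $(\log m/n)^{3/4}$.
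\end{proof}

\end{document}
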